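# Shaped consensus without repulsion: how fast can a large formation take shape?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *shaped consensus*, the agents of an affine formation rendezvous along a designed linear motion $\dot x=Wx$ while they display a reference shape. The known design relies on Laplacian weights of both signs. This paper asks how fast the shape error can decay if all the weights are constant and nonnegative. We assume that the motion points strictly into a convex body, that the $n$ reference positions lie in the body and sample its extreme points densely, and that the directed graph can be chosen freely. We prove that the best asymptotic decay rate $R_n$ is then unbounded, and that the function $1+\operatorname{tr}e^{tW}$ separates two regimes. If it has no positive zero, then $R_n$ grows at least as a power of $n$. Otherwise $R_n=\Theta(\log n)$. If it changes sign at its last zero $t^*$, then $R_n=(\log n)/t^*+O(\log\log n)$, with a leading constant that does not depend on the shape. For planar spirals, the transition occurs when the angular speed is about $4.37$ times the contraction rate.

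## I. Introduction

Affine formation control steers a team to an affine image of a reference shape by means of weighted sums of relative positions [1], [2]. Garcia de Marina, Jimenez Castellanos and Yao [3] showed that modified weights set such a formation in motion without leaders. One of their behaviors is the shaped consensus, where the team spirals towards a point and keeps its appearance on the way.

The whole formation collapses in this behavior, so the shape is visible only if the shape error decays faster than the size. In [3], a large gain on the static weights takes care of this. However, nonzero static weights at a vertex of the convex hull have both signs, so with a large gain some agents repel their neighbors. The ordinary consensus protocol only uses attraction. It keeps the agents inside their initial convex hull, and it still achieves the rendezvous when its positive weights are mistuned. It is natural to ask whether attraction alone can produce a shaped consensus, and at what rate.

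This paper answers the question for large, densely sampled formations with a strictly inward motion and a free choice of graph. Every rate is achievable. A rate $R$ needs at most $R^Ce^{Rt^*}$ agents, where $t^*$ is the last zero of $1+\operatorname{tr}e^{tW}$, and $t^*=0$ if there is none. The exponent $t^*$ is optimal when the function changes sign there.

Attractive weights are known for particular cases. Linear cyclic pursuit produces affine regular polygons [4], and the matrices of Lovász [5] and Izmestiev [6] cover the pure contraction of a convex polytope. The rate of static formations has been optimized with signed weights [7]. We will see that, on a regular polygon, symmetric or circulant attractive weights never exceed four times the contraction rate.

The closest results belong to the theory of nonnegative matrices. Boyle and Handelman [8] characterized the nonzero spectra of primitive matrices by a Perron condition and trace conditions, and Laffey [9] bounded the order of a realizing matrix when the traces are positive. If the shape were free, our polynomial regime could be derived from [9]. These theorems do not prescribe the eigenvectors, whereas a formation fixes all their entries. They also give no realization when a trace is negative, which is the case of our sharp logarithmic law. From this theory we borrow the trace obstructions, the use of polynomial matrices and power series [10], [11], and state splitting [12].

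The rest of the paper has seven sections. Section II gives the notation and the assumptions, and Section III defines the rate. Section IV bounds the rate from above. Section V designs the weights on auxiliary nodes, and Section VI transfers them to the agents and proves the main result. Section VII works out the spirals, and Section VIII discusses the limitations.

## II. Preliminaries

### A. Notation and graph theory

We consider $n$ agents in $\mathbb R^m$, $m\ge2$. Agent $i$ assigns a weight $\tilde w_{ij}$ to agent $j\ne i$, and $j$ is a *neighbor* of $i$ if $\tilde w_{ij}\neq0$. We do not require $\tilde w_{ij}=\tilde w_{ji}$. The Laplacian $\tilde L$ has off-diagonal entries $-\tilde w_{ij}$ and zero row sums. The weights are *attractive* if they are all nonnegative. We write $\mathbf 1$ for the all-one vector, $e_1,e_2,\dots$ for the standard basis, and $\|\cdot\|$ for the Euclidean norm and its operator norm.

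A matrix is *stochastic* if it is nonnegative and its rows sum to one. Let $P$ be stochastic, $\pi$ a probability vector and $0<\beta<1$. The matrix $\beta P+(1-\beta)\mathbf 1\pi^T$ fixes $\mathbf 1$ and acts as $\beta P$ modulo $\mathbf 1$. Hence it keeps one eigenvalue $1$ of $P$ and multiplies the others by $\beta$, so that

$$\operatorname{tr}\big(\beta P+(1-\beta)\mathbf 1\pi^T\big)^j=1+\beta^j(\operatorname{tr}P^j-1).\tag{1}$$

Let the points $x_1,\dots,x_k$, possibly repeated, affinely span $\mathbb R^m$. Their *configuration matrix* $X$ has rows $(1,x_i^T)$. We denote by $Z$ a matrix whose columns are an orthonormal basis of $(\operatorname{range}X)^\perp$. A stochastic $P$ *carries* $F\in\mathbb R^{m\times m}$ if $\sum_jP_{ij}x_j=Fx_i$ for all $i$, i.e., $PX=X\operatorname{diag}(1,F^T)$. In that case

$$\det(I-zP)=(1-z)\det(I-zF)\det(I-zZ^TPZ).\tag{2}$$

### B. Reference shapes and inward motions

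We fix $W\in\mathbb R^{m\times m}$ and a compact convex set $K$ with the origin in its interior. For each $n$, a reference shape $p_1^*,\dots,p_n^*\in K$ is given, with configuration matrix $X^*$.

**Assumption 1.** There is $\epsilon>0$ such that $(I+\epsilon W)K\subset\operatorname{int}K$.

**Assumption 2.** There are $c_0,\alpha>0$ such that, for all large $n$, every ball of radius $r\in[n^{-\alpha},1]$ centered at an extreme point of $K$ contains at least $c_0r^mn$ of the $p_i^*$.

Attraction cannot move an agent out of the convex hull of the team, so Assumption 1 is the strict form of a necessary condition. Assumption 2 holds for regular polygons inscribed in a disc, and for uniform grids in any $K$. It implies that $\operatorname{conv}\{p_i^*\}\supset K/2$ for large $n$. The shape need not be generic.

By compactness and convexity, Assumption 1 gives $\sigma_0>0$ such that

$$(I+W/\gamma)K\subset(1-\sigma_0/\gamma)K\qquad\text{for all }\gamma\ge1/\epsilon.\tag{3}$$

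In particular, $e^{tW}K\subset e^{-\sigma_0t}K$ for $t\ge0$. The analytic function

$$\vartheta(t):=1+\operatorname{tr}e^{tW},\qquad t\ge0,$$

starts at $m+1$ and tends to $1$, so it has finitely many zeros.

**Definition 1.** We denote by $t^*$ the last zero of $\vartheta$ and by $q$ its order. If there is no zero, we set $t^*=0$ and $q=1$.

The positive constants $c,C$ depend only on $K,W,c_0,\alpha$, and they may change from line to line.

## III. Agent dynamics and the rate of a shaped consensus

The agents are single integrators in the closed loop

$$\dot p_i=-\sum_j\tilde w_{ij}(p_i-p_j).\tag{4}$$

The weights *realize* $W$ if

$$\sum_j\tilde w_{ij}(p_j^*-p_i^*)=Wp_i^*\ \text{ for all } i,\quad\text{i.e.,}\quad-\tilde LX^*=X^*\operatorname{diag}(0,W^T).\tag{5}$$

This is the constraint on the modified weights of [3], with the gains absorbed. It fixes $m+1$ eigenvalues of $\tilde L$, namely $0$ and those of $-W$. We call the remaining $n-m-1$ the *shape eigenvalues*.

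**Definition 2.** The *rate* of weights that realize $W$ is the least real part of their shape eigenvalues. We denote by $R_n$ the supremum of the rate over all attractive weights that realize $W$.

Suppose that the rate exceeds $R$, and that $R$ exceeds all the decay rates of $W$. The spectral decomposition of $\tilde L$ then gives

$$p_i(t)=p_\infty+Ge^{tW}p_i^*+O(e^{-Rt}),$$

where $G\in\mathbb R^{m\times m}$ is invertible for almost every initial condition. This is the shaped consensus.

**Remark 1.** Assumption 1 alone does not make it possible. Take the six vertices $\pm e_j$ of the octahedron and $W=-\operatorname{diag}(1,1,3)$. By the $j$th coordinate of (5), attractive weights at $\pm e_j$ sum to at most $|W_{jj}|$. Thus $\operatorname{tr}\tilde L\le10$, the two shape eigenvalues sum to at most $5$, and the rate is at most $5/2<3$.

## IV. Limits of attractive Laplacian matrices

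We first show that the usual designs have a bounded rate, however large the team is.

**Lemma 1.** *Let $p^*$ be the regular $n$-gon on the unit circle, $n\ge4$, and let $W$ be the multiplication by $-\sigma+\mathrm i\omega$. If attractive weights realize $W$ and $\tilde L$ is normal (for example, symmetric or circulant), then the rate is at most $4\sigma$.*

*Proof.* Normality gives $\tilde L^T\mathbf 1=0$, so $\operatorname{Re}(\bar y^T\tilde Ly)=\frac12\sum_{i,j}\tilde w_{ij}|y_i-y_j|^2$ for $y\in\mathbb C^n$. The rate is the minimum of this form over the unit vectors orthogonal to the columns of $X^*$. On the vector $\zeta$ of complex positions, the form equals $\sigma n$. The vector $(\zeta_i^2)$ is orthogonal to $\mathbf 1,\zeta,\bar\zeta$, it has squared norm $n$, and $|\zeta_i^2-\zeta_j^2|\le2|\zeta_i-\zeta_j|$. ∎

The next bounds hold for all attractive weights.

**Lemma 2.** *Under Assumptions 1 and 2, as $n\to\infty$:*

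1. *If $\vartheta$ has a zero, then $R_n\le C\log n$.*
2. *If $\vartheta$ changes sign at $t^*$, then $t^*R_n\le\log n+q\log\log n+C$.*
3. *If $K$ is not a simplex, then $R_n\le Cn\log n$.*

*Proof.* Consider attractive weights that realize $W$ with rate $R$. The matrix $e^{-t\tilde L}$ is stochastic, it carries $e^{tW}$, and

$$|\operatorname{tr}e^{-t\tilde L}-\vartheta(t)|\le ne^{-Rt}.\tag{6}$$

1) Fix an integer $s\ge1$ with $\vartheta(t^*/s)\ge2$, and let $M=e^{-t^*\tilde L/s}$. We use the Johnson–Loewy–London inequality $(\operatorname{tr}M)^s\le n^{s-1}\operatorname{tr}M^s$ (see [9]), which follows from $(M^s)_{ii}\ge M_{ii}^s$ and Hölder's inequality. Together with (6) at $t^*$, it gives $\operatorname{tr}M\le ne^{-Rt^*/s}$. Then (6) at $t^*/s$ gives $2\le2ne^{-Rt^*/s}$.

2) At $t=t^*-1/\log n$ we have $\vartheta(t)\le-c(\log n)^{-q}$. The trace in (6) is nonnegative, so $Rt\le\log n+q\log\log n+C$, and the claim follows.

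3) Choose $m+2$ distinct extreme points $\xi_l$, and numbers $a_l$ with $\sum a_l(1,\xi_l^T)=0$ and $\sum|a_l|=1$. Choose a continuous $\varphi:K\to[-1,1]$ with $\varphi(\xi_l)=\operatorname{sgn}a_l$. The only probability measure on $K$ with mean $\xi_l$ is the point mass. By weak compactness, any probability measure on $K$ with mean close enough to $\xi_l$ integrates $\varphi$ to within $1/2$ of $\varphi(\xi_l)$.

Fix a small $t>0$, set $y=(\varphi(p_i^*))_i$, and choose agents $i_l$ with $p^*_{i_l}\to\xi_l$. Row $i_l$ of $e^{-t\tilde L}$ has mean $e^{tW}p^*_{i_l}$, so $\sum_la_l(e^{-t\tilde L}y)_{i_l}\ge1/2$ for large $n$. An affine function within distance $1$ of $e^{-t\tilde L}y$ in the maximum norm is bounded by $2$ on $K/2$. Its coefficients are therefore bounded, and the same sum for that function is $o(1)$. It follows that $e^{-t\tilde L}$ has norm at least $1/4$ on $\mathbb R^n/\operatorname{range}X^*$, equipped with the quotient maximum norm.

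This quotient has dimension $d=n-m-1$. On it, $M=e^{-t\tilde L/d}$ has norm at most $1$ and eigenvalues of modulus at most $e^{-Rt/d}$. The Cayley–Hamilton theorem yields

$$1/4\le\|M^d\|_{\rm quot}\le(1+e^{-Rt/d})^d-1.$$

Hence $R\le(d/t)\log(5d)$. ∎

## V. Weights design

We fix a large target rate $R$, and we work in discrete time with

$$\gamma=R^{q+1},\qquad\Phi=I+W/\gamma,\qquad\beta=1-\gamma^{-2},\qquad J_0=\lfloor\gamma(t^*+1/R)\rfloor.$$

A quantity is *moderate* if it is at most $\gamma^C$, and *negligible* if its norm is at most $e^{-c\gamma}$, for all large $R$. A moderate multiple of a negligible quantity is negligible.

In this section we are given *sites* $x_1,\dots,x_{k_0}\in K$ with

$$k_0\le\gamma^{2m+1},\qquad\operatorname{conv}\{x_i\}\supset(K/2)\cup\beta^{-2}\Phi K,\tag{7}$$

and we may place many auxiliary *nodes* at each site. All the estimates are uniform over such sites.

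Any list of $k$ nodes that covers the sites has a probability vector with mean position zero and entries at least $c/k$. Indeed, give weight $c$ to the uniform vector, whose mean is $\bar x$, and weight $1-c$ to a probability vector with mean $-c\bar x/(1-c)\in K/2$. We call such a vector *centered*.

The design has three steps. First, we make the power sums of the unwanted eigenvalues vanish on a long interval after $J_0$. Second, we show that a negligible feedback with memory can then remove all the slow unwanted eigenvalues. Third, we store that memory in additional nodes with nonnegative weights.

### A. Cancelling the traces

**Lemma 3.** *Let $0<b<1$ and $B\ge2$, and let $h_1,\dots,h_J$ satisfy $\bar h_j:=(h_j-1+b^j)/b^j\in[1/B,B]$. Then there is a stochastic $H$ of order at most $J+1+\lceil2B^3\rceil J^2$ with $\operatorname{tr}H^j=h_j$ for $1\le j\le J$. Apart from one eigenvalue $1$, its eigenvalues have modulus at most $b$.*

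*Proof.* Let $\Pi$ be a cyclic permutation matrix of order $J+1$, and let $H_0=b\Pi+(1-b)\mathbf 1\mathbf 1^T/(J+1)$. By (1), $\operatorname{tr}H_0^j=1-b^j$ for $1\le j\le J$.

Set $N=\lceil2B^3\rceil$, and define $u_1,\dots,u_J$ recursively by

$$\sum_{l\mid j}lN(u_l/N)^{j/l}=\bar h_j.$$

We claim that $0\le ju_j\le B$. The term $l=j$ equals $ju_j$. By induction, the other terms are nonnegative and sum to at most $B\sum_{i\ge1}(B/N)^i\le2B^2/N\le1/B$. This proves the claim.

For each $l\le J$, add to $H_0$ a set of $N$ disjoint directed cycles of length $l$, with weight $b(u_l/N)^{1/l}\le b$ on every edge. Complete each new row to sum one with an entry in a column of $H_0$. The resulting $H$ is block triangular, so its eigenvalues are as stated, and $\operatorname{tr}H^j=1-b^j+b^j\bar h_j=h_j$. ∎

**Lemma 4.** *There are a number $b\in(\beta,1)$, a list of $k>m+1$ nodes that covers the sites, a centered vector $\pi$ and a stochastic $P'$, with $k$ and $(1-b)^{-1}$ moderate, such that*

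$$P=\beta P'+(1-\beta)\mathbf 1\pi^T$$

*carries $\Phi$. Moreover, $A=Z^TPZ$ has spectral radius at most $\beta b$, and*

$$\operatorname{tr}A^j=0\qquad\text{for }J_0<j\le J:=\lceil\gamma/(1-b)\rceil.\tag{8}$$

*Proof.* By (7), some stochastic $P_{00}$ carries $\beta^{-2}\Phi$ on the sites. With $\pi_0$ centered, $P_0=\beta P_{00}+(1-\beta)\mathbf 1\pi_0^T$ carries $\Phi/\beta$. By (1), the traces $s_j=\operatorname{tr}P_0^j$, $j\ge1$, satisfy

$$\gamma^{-2}\le s_j\le k_0,\qquad|s_j-1|\le k_0\beta^j.$$

Our target traces are $g_j=1+\operatorname{tr}(\Phi/\beta)^j$. By (3), $|g_j-1|\le m\beta^j$. The matrices $\Phi/\beta$ and $e^{W/\gamma}$ differ by $O(\gamma^{-2})$, and their $j$th powers have norm at most $Ce^{-\sigma_0j/(2\gamma)}$. A telescoping sum therefore gives $|g_j-\vartheta(j/\gamma)|\le C/\gamma$ for all $j$. Since $\vartheta\ge cR^{-q}=cR/\gamma$ on $[t^*+1/R,\infty)$, we obtain $g_j\ge1/\gamma$ for $j>J_0$.

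Set $h_j=1$ for $j\le J_0$, and $h_j=g_j/s_j$ for $j>J_0$. Then

$$h_j\ge\varepsilon:=\frac1{\gamma k_0},\qquad|h_j-1|\le B_0\beta^j,\qquad B_0:=(m+k_0)\gamma^2.$$

Choose $b=1-\varepsilon/(2\gamma^3)$, so that $\beta/b\le1-\gamma^{-2}/2$. We check the hypothesis of Lemma 3:

- For every $j$, we have $\bar h_j\le1+B_0$.
- For $j\le\gamma^3$, we have $\bar h_j\ge\varepsilon-j(1-b)\ge\varepsilon/2$.
- For $j>\gamma^3$, we have $\bar h_j\ge1-B_0e^{-\gamma/2}\ge1/2$.

Lemma 3 thus provides an $H$ of moderate order. Let $P'=P_0\otimes H$, where node $(i,a)$ is placed at $x_i$, and let $\pi$ be centered. The matrix $P'$ carries $\Phi/\beta$, and all its eigenvalues but one have modulus at most $b$. Hence $P$ carries $\Phi$, and (2) gives the bound on the spectral radius of $A$. For $J_0<j\le J$, (1) gives

$$\operatorname{tr}P^j=1+\beta^j(s_jh_j-1)=1+\operatorname{tr}\Phi^j,$$

which is (8). ∎

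### B. Moving the slow eigenvalues

We use the radii

$$r_1=\frac1\beta\;<\;r_2=\frac1{\beta\sqrt b}\;<\;r_3=\frac1{1-R/\gamma}\;<\;2.$$

**Lemma 5.** *Let $A$ be as in Lemma 4. There are a real matrix $A'$ and a real polynomial row vector $\Gamma(z)$ of degree at most $\gamma^Ce^{Rt^*}$, with $\Gamma(0)=0$, such that $A'-A$ and $\max_{|z|=r_1}\|\Gamma(z)\|$ are negligible, and*

$$f(z):=\det\big(I-zA'-e_1\Gamma(z)\big)$$

*has no zero in $|z|\le r_3$.*

*Proof. Step 1: the target polynomial.* By (8), on $|z|\le r_2$ we have $a(z):=\det(I-zA)=e^{-\psi(z)-\phi(z)}$, where

$$\psi(z)=\sum_{j=1}^{J_0}\frac{\operatorname{tr}A^j}{j}z^j,\qquad\phi(z)=\sum_{j>J}\frac{\operatorname{tr}A^j}{j}z^j.$$

On this disc, $|\phi|\le k\sum_{j>J}b^{j/2}\le ke^{-\gamma/2}/(1-\sqrt b)$, which is negligible.

Since $\gamma\ge R^2$, we have

$$J_0\log\big(r_3(1+1/\gamma)\big)\le(t^*+1/R)(R+2)\le Rt^*+C.$$

Hence $|\psi|\le\Psi:=\gamma^Ce^{Rt^*}$ on $|z|\le r_3(1+1/\gamma)$. Let $f$ be the Taylor polynomial of degree $D$ of $e^{-\psi}$, where $D\ge2\gamma(2\Psi+\gamma)$ will be fixed in Step 3. Cauchy's estimates give

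$$|fe^{\psi}-1|\le\gamma e^{2\Psi}(1+1/\gamma)^{-D}\le\gamma e^{-\gamma}\qquad\text{on }|z|\le r_3.$$

So $f$ has no zero there, and $f/a-1$ is negligible on $|z|\le r_2$, uniformly in $D$.

*Step 2: controllability.* Let $d=k-m-1$ be the order of $A$, and let $S$ be the shift with $Se_i=e_{i+1}$ and $Se_d=0$. Set $A_\tau=(1-\tau)A+\tau S$ and $a_\tau(z)=\det(I-zA_\tau)$. Note that $\|A\|\le k$.

For $|z|\le r_2$ we have $|a|\ge(1-\sqrt b)^k$. We also have $|a_\tau|\le(Ck)^k$ for complex $|\tau|\le1$, so $|a_\tau-a|\le2|\tau|(Ck)^k$ by the Schwarz lemma. Thus there is $\tau_0=\exp(-\gamma^C)$ such that $A_\tau-A$ and $a_\tau/a-1$ are negligible for $0\le\tau\le\tau_0$ and $|z|\le r_2$.

The polynomial $\chi(\tau)=\det[e_1,A_\tau e_1,\dots,A_\tau^{d-1}e_1]$ has degree at most $k^2$, and $\chi(1)=1$. Lagrange interpolation at $k^2+1$ equally spaced points of $[0,\tau_0]$ shows that one of them satisfies

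$$|\chi(\tau)|\ge\frac{(\tau_0/k^2)^{k^2}}{k^2+1}\ge\exp(-\gamma^C).$$

We fix this $\tau$ and set $A'=A_\tau$.

The vector $\nu(z)=\operatorname{adj}(I-zA')e_1$ is a polynomial of degree less than $d$, whose coefficients have norm at most $(Ck)^k$. As a power series, it equals $a_\tau(z)\sum_jz^jA'^je_1$. Since $a_\tau(0)=1$, its $d\times d$ coefficient matrix has determinant $\chi(\tau)$. By Cramer's rule, there is a constant real row $\xi$ with

$$\xi\nu(z)\equiv1,\qquad\|\xi\|\le\exp(\gamma^C).$$

Nothing in this step depends on $D$.

*Step 3: the feedback.* The row

$$\Gamma_\infty=(1-f/a_\tau)\,e_1^T(I-zA')$$

is analytic and negligible on $|z|\le r_2$. It vanishes at $0$, and $\Gamma_\infty\nu=a_\tau-f$. Let $\Gamma_D$ be its Taylor polynomial of degree $D$, and define

$$\Gamma=\Gamma_D+(a_\tau-f-\Gamma_D\nu)\,\xi.$$

This is a real polynomial of degree at most $D+k$, with $\Gamma(0)=0$ and $\Gamma\nu=a_\tau-f$. The determinant formula for a rank-one update gives

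$$\det(I-zA'-e_1\Gamma)=a_\tau-\Gamma\nu=f.$$

On $|z|=r_1=r_2\sqrt b$, Cauchy's estimates give $\|\Gamma_\infty-\Gamma_D\|\le b^{D/2}/(1-\sqrt b)$. The factor in front of $\xi$ equals $(\Gamma_\infty-\Gamma_D)\nu$. Therefore $\|\Gamma-\Gamma_\infty\|\le b^{D/2}\exp(\gamma^C)$ on this circle, with $C$ independent of $D$. Since $(1-b)^{-1}$ is moderate, the choice $D=\lceil\gamma^{C'}e^{Rt^*}\rceil$ with $C'$ large makes this negligible and meets the requirement of Step 1. ∎

### C. Storing a signed memory with nonnegative weights

The feedback $\Gamma$ uses past values and coefficients of both signs. We store it in the difference of two chains of copies of the nodes. The average of the chains imitates the original system, so it brings no new slow eigenvalue.

**Lemma 6.** *Let $P$ be as in Lemma 4, with configuration matrix $X$, and let $\delta=(1-\beta)\min_i\pi_i/8$. Consider a real vector $v$, a real matrix $E$ and a real row $\Delta(z)=\sum_{j=1}^{D+1}\Delta_jz^j$, $D\ge1$, with*

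$$\|v\|\le1,\qquad EX=0,\quad\|E\|\le\delta,\qquad\Delta_jX=0,\quad\|\Delta_j\|\le\delta^2\beta^j.$$

*Then some stochastic $\hat P$ carries $\Phi$ on $2D+1$ copies of the nodes and satisfies*

$$\det(I-z\hat P)=\det\big(I-z(P+E)-v\Delta(z)\big).\tag{9}$$

*Each row of $\hat P$ has at most $3k$ nonzero entries. All the entries in the columns of one distinguished copy are at least $\delta$.*

*Proof.* Denote the blocks of the state by $y,y_1^\pm,\dots,y_D^\pm\in\mathbb R^k$, and write $y^\pm_{D+1}=y$. Set

$$u=\tfrac12(y_1^++y_1^-),\qquad d_j=\tfrac12(y_j^+-y_j^-),\qquad\Theta_j=\delta^{-1}\beta^{1-j}\Delta_{j+1},$$

$$w=\big((1-\beta)\mathbf 1\pi^T+E+v\Delta_1\big)u+\delta\,v\pi^Td_1.$$

Let $\hat P$ be the linear map

$$y\mapsto\beta P'y+w,\qquad y_j^\pm\mapsto\beta P'y^\pm_{j+1}+w\pm\mathbf 1\Theta_ju.$$

Since $\|\Theta_j\|\le\delta$, every coefficient of an entry of $y_1^+$ or $y_1^-$ is at least $(8\delta-4\delta)/2\ge\delta$. All other nonzero coefficients are entries of $\beta P'$. If we substitute $X$ for every block, then every block of the image is $PX$. So $\hat P$ is stochastic, carries $\Phi$ and has the stated entries, with $y_1^+$ as the distinguished copy.

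To compute the determinant, use the coordinates $y$, $d_j$ and $\eta_j=\frac12(y_j^++y_j^-)-y$. We have $\eta_j\mapsto\beta P'\eta_{j+1}$ with $\eta_{D+1}=0$. This part is autonomous and nilpotent, so we may restrict $\hat P$ to $\eta=0$. There $u=y$, and

$$y\mapsto(P+E+v\Delta_1)y+\delta v\pi^Td_1,\qquad d_j\mapsto\beta P'd_{j+1}+\mathbf 1\Theta_jy,$$

with $d_{D+1}=0$. The $d$-block of $I-z\hat P$ has determinant one. Since $P'\mathbf 1=\mathbf 1$, its elimination gives $d_1=\sum_{j=1}^Dz^j\beta^{j-1}\mathbf 1\Theta_jy$. The Schur complement is the matrix on the right of (9). ∎

## VI. Rate analysis

One step remains before the main result. The nodes of Section V share their positions, while the agents sit where the reference shape puts them. We represent each node by an average over a small group of agents. For this we use Tverberg's theorem [13]: any list of at least $(M-1)(m+1)+1$ points of $\mathbb R^m$ can be split into $M$ groups whose convex hulls have a common point.

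**Lemma 7.** *Under Assumptions 1 and 2, there is $C$ with the following property. For all large $R$ and all $n\ge R^Ce^{Rt^*}$, some attractive weights realize $W$ with rate greater than $R$. Every agent has at most $R^C$ neighbors, and its weights sum to at most $R^{q+1}$.*

*Proof. Sites.* Take a maximal set of extreme points of $K$ at mutual distances at least $\gamma^{-2}$. It has $k_0\le C\gamma^{2m}$ elements. Around them, take the disjoint balls of radius $r=\gamma^{-C_1}$, where $C_1\ge3$ is fixed below. If the constant in the statement is large, then $r\ge n^{-\alpha}$, and each ball contains at least $c_0r^mn$ agents. Split them into $M=\lfloor c_0r^mn/(m+1)\rfloor$ groups by Tverberg's theorem, and take the common point as the site of the ball.

Every extreme point is within $2\gamma^{-2}$ of a site. Comparing support functions, we see that the hull of the sites contains $(1-C\gamma^{-2})K$. Together with (3), this gives (7) for large $R$.

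*Nodes.* Apply Lemmas 4 and 5, and set

$$E=Z(A'-A)Z^T,\qquad v=Ze_1,\qquad\Delta=\Gamma Z^T.$$

The number $1/\delta$ is moderate, with a bound that does not depend on $C_1$. By Cauchy's estimates, $\beta^{-j}\Delta_j$ is negligible uniformly in $j$. So Lemma 6 applies. The matrix on the right of (9) is block triangular in the basis $[X,Z]$, and therefore

$$\det(I-z\hat P)=(1-z)\det(I-z\Phi)\,f(z).\tag{10}$$

The order $\hat k$ of $\hat P$ is at most $\gamma^Ce^{Rt^*}$. Let $\hat x_a$ be the position of node $a$, and let $\hat X$ be the configuration matrix of the nodes.

*Agents.* If the constant in the statement is large, then $M\ge\hat k$. Hence we can assign to every node $a$ its own group $\mathcal C_a$ in the ball of its site. Let $V\in\mathbb R^{\hat k\times n}$ be stochastic, with row $a$ supported on $\mathcal C_a$ and of mean $\hat x_a$. By Carathéodory's theorem, $m+1$ nonzero entries per row suffice. We have $VX^*=\hat X$.

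There is a linear map $\lambda$ from $\mathbb R^m$ to the rows supported on the distinguished copy such that

$$\lambda(x)\hat X=(0,x^T),\qquad\|\lambda(x)\|\le C\|x\|.$$

To define $\lambda(e_l)$, subtract two probability vectors with means $ce_l\in K/2$ and $0$, and divide by $c$.

We now define $U\in\mathbb R^{n\times\hat k}$ by rows. For $i\in\mathcal C_a$, let

$$U_i=\hat P_a+\lambda\big(\Phi(p_i^*-\hat x_a)\big).$$

The correction has norm at most $Cr$. We fix $C_1$ so that $Cr\le\delta$, which makes $U_i$ nonnegative. For an agent in no assigned group, let $U_i$ be a probability vector on the distinguished copy with mean $\Phi p_i^*$. It exists by (7). In both cases $U_i\hat X=(1,(\Phi p_i^*)^T)$, so $UV$ is stochastic and carries $\Phi$ on the reference shape.

The corrections average to zero over each group, so $VU=\hat P$. Consequently $\det(I-zUV)=\det(I-z\hat P)$. Set

$$\tilde L=\gamma(I-UV).$$

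Its weights are attractive and satisfy (5). By (2) and (10), every shape eigenvalue has the form $\gamma(1-\mu)$, where $\mu=0$ or $f(1/\mu)=0$. Lemma 5 gives $|\mu|<1-R/\gamma$, so the rate exceeds $R$. Each agent has at most $3k(m+1)$ neighbors, and its weights sum to at most $\gamma$. ∎

**Theorem 1.** *Consider the closed loop (4) with constant attractive weights on a freely chosen directed graph, and let Assumptions 1 and 2 hold. Then, as $n\to\infty$:*

1. *If $1+\operatorname{tr}e^{tW}>0$ for all $t\ge0$, then $R_n\ge n^c$ for some $c>0$. If, in addition, $K$ is not a simplex, then $R_n\le Cn\log n$.*
2. *If $1+\operatorname{tr}e^{tW}$ has a positive zero, then $R_n=\Theta(\log n)$.*
3. *If $1+\operatorname{tr}e^{tW}$ changes sign at its last zero $t^*>0$, then*

$$R_n=\frac{\log n}{t^*}+O(\log\log n).$$

*Proof.* The upper bounds are Lemma 2. For the lower bounds, let $C$ be the constant of Lemma 7. Apply that lemma with $R=n^{1/C}$ if $t^*=0$, and with $R=\big(\log n-(C+1)\log\log n\big)/t^*$ if $t^*>0$. In both cases $n\ge R^Ce^{Rt^*}$ for large $n$. ∎

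The theorem has a physical reading. The trace of $e^{-t\tilde L}$ adds up the influence that each agent has on its own position $t$ seconds later. With attraction, this sum cannot be negative. Whenever the designed motion contributes a negative amount, the shape modes must make up for it, and together they can supply at most $ne^{-Rt}$. In case 3 this is, to leading order, the only obstruction. Moreover, a number of neighbors polylogarithmic in $n$ suffices to attain the leading term.

**Remark 2.** Every Hurwitz $W$ satisfies Assumption 1 with a Lyapunov ellipsoid, so the result also applies to Markov chains. Suppose that $\vartheta$ changes sign at $t^*$. Consider the continuous-time chains whose spectrum consists of $0$, the eigenvalues of $W$, and numbers of real part at most $-R$. Their least number of states is $\exp(Rt^*+O(\log R))$ as $R\to\infty$. This follows from Lemma 7 and from (6) at $t=t^*-1/R$.

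## VII. Examples

Consider the planar spiral with contraction rate $\sigma>0$ and angular speed $\omega>0$. A disc satisfies Assumption 1, and

$$\vartheta(t)=1+2e^{-\sigma t}\cos\omega t.$$

With $u=\sigma/\omega$, the local minima of $\vartheta$ take the values

$$1-\frac{2}{\sqrt{1+u^2}}\exp\big(-u\,[(2l+1)\pi-\arctan u]\big),\qquad l=0,1,\dots$$

Each value increases strictly with $u$, and $l=0$ gives the lowest. It vanishes at $\omega/\sigma\approx4.37$. Hence the best rate of a regular $n$-gon is polynomial in $n$ below this ratio and logarithmic from this ratio on. By Lemma 1, normal Laplacians attain neither growth.

Above the threshold, case 3 applies except at the discrete set of ratios where a local minimum is exactly zero. For example, $\omega=5\sigma$ gives $t^*\approx0.67/\sigma$, so $R_n/\log n$ tends to about $1.49\,\sigma$. As $\omega/\sigma\to\infty$, we have $\sigma t^*\to\log2$, and the leading term tends to $\sigma\log_2n$.

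In 3D, a uniform contraction with a spin about an axis gives

$$\vartheta(t)=1+e^{-\sigma t}(1+2\cos\omega t)>0.$$

Therefore, formations that sample a ball or its sphere as in Assumption 2 have a polynomial best rate at every fixed angular speed.

## VIII. Discussion and future work

For strictly inward motions and densely sampled shapes, a larger team can replace the repulsion in a shaped consensus, and the spectrum of the motion decides whether the required size is polynomial or exponential in the rate.

The result describes a performance limit rather than a practical tuning rule. The rate is asymptotic in time, and we do not bound the constant in front of $e^{-Rt}$. The weights are computed centrally, neighbors may be far apart, and the powers of $R$ in Lemma 7 are large. Errors that keep the weights positive preserve the rendezvous, but they may destroy the rate.

Three questions remain open: the exact power of $n$ in case 1, the leading constant when $\vartheta$ only touches zero at $t^*$, and the best rate under a limited sensing radius.
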